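\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\Ub}{\bar{\mathbf U}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\title{Optimal Logarithmic Regret for Contextual Bandits\\ with Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic contextual bandits in which $L$ observed contexts affect the rewards of $K$ arms through a confounder with $m$ values. Sen, Shanmugam, Kocaoglu, Dimakis and Shakkottai bounded the regret by $O(Lm^5\log^2K\,\log T/\Delta^2)$, where $\Delta$ is the gap. They assumed separability and a weak restricted isometry condition on each factor of the reward matrix. We show that under their hypotheses the optimal rate is $\Theta(mL\log T/\Delta)$. It is attained by a polynomial-time algorithm whose remaining regret is independent of $T$ and nearly linear in $L/\Delta$. More generally, the two isometry conditions control a reweighted condition number $\kappa$ and a leverage $\mu$. We prove that the optimal worst-case coefficient of $\log T$ is
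\[
\frac{m(L+K)}{\Delta}+\min\Big\{\frac{\kappa\sqrt{LK}}{\Delta},\ \frac{\mu K}{\Delta^2},\ \frac{LK}{\Delta}\Big\},
\]
up to universal constants and with no logarithmic slack.
\end{abstract}

\section{Introduction}

A bandit algorithm pays for every observation that it makes with a suboptimal arm. With $K$ arms and a gap $\Delta$ between the best arm and the others, the total payment over $T$ rounds, called the \emph{regret}, is of order $K\log T/\Delta$ \cite{ucb}. With $L$ unrelated contexts it is of order $LK\log T/\Delta$.

\medskip\noindent\textbf{Recommendation Example:} On a streaming service the contexts are users and the arms are titles. Both sets are large, so testing each title on each user is too expensive. Tastes, however, are often well described as blends of a few basic types.

\medskip\noindent\textbf{Latent Confounders:} Sen et al.\ \cite{sen} model this by a hidden variable with $m$ values. The variable is correlated with the context and, together with the arm, determines the reward distribution. The matrix of mean rewards is then a product of two non-negative factors with inner dimension $m$. Their NMF-Bandit algorithm has regret $O(Lm^5\log^2K\log T/\Delta^2)$, while their lower bound is of order $mK\log T/\Delta$. The two bounds differ in the dimension, the rank and the gap. We remove all three differences, and we determine what each isometry hypothesis of \cite{sen} is worth.

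\subsection{Main Contributions}

\textbf{1. (Optimal Regret under the Original Hypotheses)} In the setting of \cite{sen}, our Cross-Bandit algorithm has expected regret
\[
O\Big(\frac{mL}{\Delta}\log T\Big)+\frac L\Delta\,\poly\big(m,\log(L/\Delta)\big)
\]
at every horizon, without knowing $\Delta$ (Corollary~\ref{cor:main}). The first term is optimal up to a constant.

\smallskip\noindent\textbf{2. (Weaker Hypotheses)} The coefficient of $\log T$ for Cross-Bandit is governed by the best-conditioned submatrix of the reward matrix (Theorem~\ref{thm:kappa}). It requires no separability, no incoherence and no relation between $L$ and $K$. A second algorithm covers the case in which only the context factor is well spread and the arm factor is arbitrary (Theorem~\ref{thm:mu}).

\smallskip\noindent\textbf{3. (A Matching Lower Bound)} The better of these two bounds is optimal in all parameters at once, even for separable non-negative factorizations (Theorem~\ref{thm:lower}). In particular, the parameter count $m(L+K)/\Delta$ is not always attainable, and in one regime a dependence on $\Delta^{-2}$ is necessary.

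\subsection{Related Work}

\textbf{Online Matrix Completion:} The closest work is \cite{sen}. Jain and Pal \cite{jain} obtain near-optimal regret for rank one, and use explore-then-commit for higher rank. Baby and Pal \cite{baby} obtain total regret $\tilde O((L+K)(\Delta^{-1}+\Delta_{\rm hott}^{-2}))$ for constant rank, where $\Delta_{\rm hott}$ is a second gap parameter. They assume a matrix completion oracle and a ``hott items'' property, which confines the optimal arms to a set of size $m$. Jedra et al.\ \cite{jedra} prove the gap-free bound $\tilde O(m^{5/4}(L+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices. In \cite{katariya,kveton,stojanovic} the learner also chooses the row and seeks one best entry, which is a different problem.

\smallskip\noindent\textbf{Clustered Contexts:} If there are only $m$ distinct rows, the minimax regret is $\tilde\Theta(\sqrt{m(L+K)T})$ \cite{lee,lu}. Here each context may be a different mixture.

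\smallskip\noindent\textbf{Structured Bandits:} Graves and Lai \cite{graves} express the best coefficient of $\log T$ as the value of an optimization problem. General algorithms attain it under regularity conditions \cite{combes,wagenmaker}. These works do not evaluate it for our model.

\smallskip\noindent\textbf{Techniques:} We borrow phased elimination \cite{ortner}, the separation of learning from verification \cite{karnin}, random column subsets \cite{sen}, cross approximation \cite{goreinov}, and linearization at estimated factors \cite{jun,jedra}. Our sampling design is a volumetric spanner \cite{hazan}, found by a variant of the local search in \cite{bhaskara}. Debiasing with fresh samples is used for matrix completion in \cite{xia}, and second-order corrections are developed in \cite{robins}.

\section{Problem Statement and Main Results}

\subsection{System Model}

\textbf{Contexts and Rewards:} The contexts $S_t\in[L]$ are i.i.d.\ with an unknown law $\beta$, and $\beta_{\min}=\min_s\beta_s>0$. After seeing $S_t$, the learner pulls an arm $k_t\in[K]$ and receives an independent Bernoulli reward with mean $U_{S_t,k_t}$.

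\smallskip\noindent\textbf{Latent Structure:} We have $\mb U=\mb A\mb W$, where the rows of $\mb A\in[0,1]^{L\times m}$ sum to one and $\mb W\in[0,1]^{m\times K}$. The number $m$ is known, with $2\le m\le\min\{L,K\}$. A context is \emph{pure of class $i$} if its row of $\mb A$ is $\mb e_i$. The instance is \emph{separable} if every class has a pure context.

We add a dummy arm $0$ with constant reward $1$. It can be simulated but not played. Put $\Ub=[\mb 1,\mb U]=\mb A[\mb 1,\mb W]$, which has rank at most $m$. Theorems~\ref{thm:kappa} and~\ref{thm:mu} use the factorization only through this rank.

\smallskip\noindent\textbf{Regret:} Each context has a unique best arm $k^*(s)$. Let $\Delta_{sk}=U_{s,k^*(s)}-U_{sk}$, $\Delta_s=\min_{k\ne k^*(s)}\Delta_{sk}$ and $\Delta=\min_s\Delta_s$. For $T\ge2$, the regret is $R(T)=\EE\sum_{t\le T}\Delta_{S_t,k_t}$.

\subsection{Notation}

We write $n=L+K$ and $h=m+\log n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_m$ the $m$-th largest singular value. For a vector $p$, $\mb D_p=\mathrm{diag}(p)$. Constants in $O(\cdot)$ and polynomials $\poly(\cdot)$ are universal.

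\subsection{Main Results}

For probability vectors $p$ on $[L]$ and $q$ on $\{0,\dots,K\}$, let $\sigma(p,q)=\sigma_m(\mb D_p^{1/2}\Ub\mb D_q^{1/2})$. Let $\bar q$ give mass $1/2$ to arm $0$ and mass $1/(2K)$ to every other arm.

\begin{definition}
The \emph{reweighted} and \emph{average condition numbers} are
\[
\kappa=\frac1{\max_{p,q}\sigma(p,q)},\qquad \bar\kappa=\frac1{\sigma(\beta,\bar q)} .
\]
The \emph{leverage} $\mu$ is the least number such that $v_s^2\le\mu\|\mb v\|^2/L$ for all $s$ and all $\mb v$ in the column space of $\Ub$.
\end{definition}

The weighted matrices have Frobenius norm at most one, so $\sqrt m\le\kappa\le\bar\kappa$. One well-conditioned submatrix makes $\kappa$ small, however uninformative the remaining rows and columns are.

\begin{theorem}\label{thm:kappa}
Let $\Ub$ have rank $m$. Given $m$, $T$ and any $\tau\ge\max\{\bar\kappa,1/(L\beta_{\min})\}$, Cross-Bandit runs in polynomial time and has regret
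\[
R(T)\le O\Big(\frac{m(L+K)+\min\{\kappa\sqrt{LK},\,LK\}}{\Delta}\,\log T\Big)+\frac{L+K}{\Delta}\,\poly\big(\tau,\log(n/\Delta)\big).
\]
\end{theorem}

The inputs $T$ and $\tau$ are not needed for the leading term. Restart the algorithm on blocks of length $2^{2^r}$ with $\tau=r$, for $r=1,2,\dots$. On a fixed instance the theorem applies to all but finitely many blocks. The first terms add up geometrically and the second terms add up to $o(\log T)$.

\begin{theorem}\label{thm:mu}
Let $\Ub$ have rank at most $m$. Given $m$, $T$ and any $\mu_0\ge\mu$, a polynomial-time algorithm has regret
\[
R(T)=O\Big(\frac1{L\beta_{\min}}\Big[\Big(\frac{mL}{\Delta}+\frac{\mu_0K}{\Delta^2}\Big)\log(nT)+\frac{\mu_0Kn}{\Delta^2}\Big]\Big).
\]
\end{theorem}

\subsection{Consequences of the Weak Statistical RIP Conditions}

\begin{definition}[\cite{sen}]
The matrix $\mb W$ has the $\ell_1$-WStRIP with constants $(\delta,\rho_1,m')$ if, with probability at least $1-\delta$, a uniform $m'$-subset $J$ of $[K]$ satisfies $\|\mb a^\top\mb W_{:,J}\|_1\ge\rho_1\|\mb a\|_1$ for all $\mb a\perp\mb 1$. The matrix $\mb A$ has the $\ell_2$-WStRIP with constants $(\delta,\rho_2,m')$ if, with probability at least $1-\delta$, a uniform $m'$-subset $I$ of $[L]$ satisfies $\sigma_m(\mb A_{I,:})\ge\rho_2$.
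\end{definition}

\begin{proposition}\label{prop:rip}
Suppose the failure probabilities are at most $1/2$.
\begin{enumerate}
\item[(i)] The $\ell_1$-WStRIP and separability imply $\kappa\le12m'/\rho_1$.
\item[(ii)] The $\ell_2$-WStRIP implies $\mu\le2m'/\rho_2^2$.
\item[(iii)] The two WStRIP conditions imply $\bar\kappa\le12(m')^{3/2}/(\rho_1\rho_2\sqrt{L\beta_{\min}})$.
\end{enumerate}
\end{proposition}

The main theorem of \cite{sen} assumes separability, both WStRIP conditions with $m'=\Theta(m\log K)$, $\beta_{\min}=\Omega(1/L)$ and $L=\Omega(K\log K)$. Its generative models supply $\rho_1=\Omega(\sqrt{m'/m})$ and $\rho_2=\Omega(\sqrt{m'}/m)$. With these values, $\bar\kappa=O(m^2\sqrt{\log K})$ and $\kappa=O(m\sqrt{\log K})$. Hence $\kappa\sqrt{LK}=O(mL)$, and Theorem~\ref{thm:kappa} gives the following.

\begin{corollary}\label{cor:main}
Under the hypotheses just listed, and with constants depending only on those implicit in them,
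\[
R(T)\le O\Big(\frac{mL}{\Delta}\log T\Big)+\frac L\Delta\,\poly\big(m,\log(L/\Delta)\big).
\]
\end{corollary}

\subsection{Lower Bound}

Let $\mathcal M(\kappa_0,\mu_0,\Delta)$ be the class of separable instances with uniform contexts, $\kappa\le\kappa_0$, $\mu\le\mu_0$ and gap at least $\Delta$. For $\alpha\in(0,1)$, call a policy \emph{$\alpha$-consistent} on a class if its regret is $O(T^\alpha)$ on each member. The policy may know $T$ and the class.

\begin{theorem}\label{thm:lower}
Let $m\ge3$, $L\ge8m$, $K\ge2m$, $\kappa_0,\mu_0\ge200m$ and $\Delta\le1/512$. Put
\[
\Gamma=\frac{m(L+K)}{\Delta}+\min\Big\{\frac{\kappa_0\sqrt{LK}}{\Delta},\ \frac{\mu_0K}{\Delta^2},\ \frac{LK}{\Delta}\Big\}.
\]
There is an instance in $\mathcal M(\kappa_0,\mu_0,\Delta)$ on which every policy that is $\alpha$-consistent on this class has $\liminf_{T}R(T)/\log T\ge c(1-\alpha)\Gamma$. Here $c>0$ is universal.
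\end{theorem}

On this class $\bar\kappa\le\sqrt{2LK}\,\kappa_0$, so Theorems~\ref{thm:kappa} and~\ref{thm:mu} hold uniformly over it. The minimax regret of the class is therefore $\Theta(\Gamma\log T)$ as $T\to\infty$. The instances that force the term $mL/\Delta$ also satisfy both WStRIP conditions (Section~\ref{sec:lower}). Thus the leading term of Corollary~\ref{cor:main} cannot be improved.

\section{Cross-Bandit Algorithm}

The algorithm keeps a set of active arms for each context and shrinks these sets at accuracies $\eps=1/2,1/4,\dots$. We call one such run a \emph{pass}. At each accuracy it takes three steps.

\smallskip\noindent\textbf{Step 1 -- (Rough factors):} Estimate a feature vector in $\RR^m$ for each context and each arm. These pulls may be far from optimal, but their number grows only like $1/\eps$.

\smallskip\noindent\textbf{Step 2 -- (Sparse design):} Linearize at the rough factors. Choose at most $4m(L+K)$ active entries that determine the others to first order, and sample each about $1/\eps^2$ times. Each such pull costs $O(\eps)$.

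\smallskip\noindent\textbf{Step 3 -- (Second-order correction):} Estimate the factors again with fresh samples. Use the new estimates to cancel the error of linearization, and then eliminate arms.

\smallskip
Passes are used in two stages. The \emph{warm-up} does not depend on $T$. It finds a candidate policy and weights $(p,q)$ that nearly attain $\kappa$. The \emph{verification} is a single pass with these weights and failure probability $O(1/T)$. Details are in Section~\ref{sec:details}. Theorem~\ref{thm:full} in the appendix restates Theorem~\ref{thm:kappa} with individual gaps.

\section{Conclusion}

We have found the order of the optimal logarithmic regret for contextual bandits with a latent confounder, both under the hypotheses of \cite{sen} and as a function of conditioning and leverage.

Our optimality claims concern the coefficient of $\log T$, in the worst case over a class. The terms free of $T$ are not optimized. In Corollary~\ref{cor:main} the degree in $m$ of that term exceeds five, so the bound of \cite{sen} can be smaller when the gap is large and the horizon short. In Theorem~\ref{thm:mu} that term contains the product $LK$. Reducing both is a natural next step.

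\appendix
\section{Appendix}

\subsection{Algorithmic Details}\label{sec:details}

\subsubsection{Batches, Sketches and Probes}

A \emph{batch} is a list of requested pulls $(s,k)$. While a batch runs, an arriving context serves its first outstanding request. If it has none, the round is \emph{idle}: a default arm is played and the reward is discarded. A request for arm $0$ is served by playing any arm and recording $1$. Given the past, the rewards recorded in a batch are independent, whatever the arrival times.

A \emph{sketch} is a pair $\mb P\in\RR^{m\times L}$, $\mb Q\in\RR^{(K+1)\times m}$. We always take $\mb Q=\mb D_q^{1/2}\mb V$, where $q$ is a probability vector and $\mb V$ has orthonormal columns and rows $\mb v_k^\top$. The matrix $\mb P$ is of one of two kinds.
\begin{itemize}
\item \emph{Anchored:} $\mb P=\mb V'^\top\mb D_p^{1/2}$, where $p$ is a probability vector and $\mb V'$ has orthonormal columns.
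\item \emph{Diffuse:} column $s$ of $\mb P$ is $\beta_s\mb u_s$, for known vectors with $\|\mb u_s\|\le1$.
\end{itemize}
Let $w$ bound the support size of $q$, and also that of $p$ in the anchored case. Put
\[
\mb C=\Ub\mb Q,\qquad \mb R=\mb P\Ub,\qquad \mb B=\mb P\Ub\mb Q .
\]
The rows $\mb c_s^\top$ of $\mb C$ and the columns $\mb r_k$ of $\mb R$ have norm at most one. If $\mb B$ is invertible, substituting a rank-$m$ factorization of $\Ub$ shows that
\begin{equation}\label{eq:cross}
\Ub=\mb C\mb B^{-1}\mb R .
\end{equation}
We estimate $\mb c_s$, $\mb r_k$ and $\mb B$ by \emph{probes of size $N$}.
\begin{itemize}
\item A \emph{row probe} of $s$ requests $\lceil Nq_k\rceil$ pulls of $(s,k)$ for each $k$. It returns $\sum_k\sqrt{q_k}\,\bar Y_k\mb v_k$, where the $\bar Y_k$ are the sample means.
\item A \emph{column probe} of $k$ is defined symmetrically if $\mb P$ is anchored. If $\mb P$ is diffuse, it pulls $k$ in each of the next $\lceil N\rceil$ rounds and averages the reward times $\mb u_{S_t}$. These pulls also count as requested.
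\item A \emph{core probe} runs a column probe of size $Nq_k$ for each $k$ with $q_k>0$. From their outputs $\hat{\mb r}_k$ it returns $\sum_k\sqrt{q_k}\,\hat{\mb r}_k\mb v_k^\top$.
\end{itemize}
Row and column probes use at most $N+w$ pulls and return vectors of norm at most one. A core probe uses at most $N+w^2$ pulls. Probes of the same kind issued together form one batch, except that diffuse column probes run one after another.

\subsubsection{The Design}

\begin{lemma}\label{lem:design}
Let $(\phi_e)_{e\in\Omega}$ be vectors in $\RR^D$ with $\|\phi_e\|^2\le2$, and let $\eta>0$. Suppose $\Omega$ is split into groups, each with a cap in $\{0,1,\dots,\infty\}$. In polynomial time one can find $F\subseteq\Omega$ with $|F|\le4D$ that respects the caps and has the following property. For every $e$ whose group has not reached its cap, one can compute $\lambda\in\RR^F$ with
\[
\|\lambda\|^2\le2,\qquad \Big\|\phi_e-\sum_{f\in F}\lambda_f\phi_f\Big\|^2\le2\eta .
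\]
\end{lemma}

\begin{proof}
Let $\Sigma_F=\eta\mb I+\sum_{f\in F}\phi_f\phi_f^\top$, and call $\phi_e^\top\Sigma_F^{-1}\phi_e$ the score of $e$. Members of $F$ have score below one. Start from $F=\emptyset$. As long as possible, delete a member with score below $1/4$, or add an element with score above $2$ whose group is below its cap.

By the matrix determinant lemma, each move multiplies $2^{-|F|}\det\Sigma_F$ by at least $3/2$. So there are $O(D\log(1+2|\Omega|/\eta))$ moves. The scores of the members of $F$ sum to at most $D$, so $|F|\le4D$ at the end.

Take $\lambda_f=\phi_f^\top\Sigma_F^{-1}\phi_e$. Then $\|\lambda\|^2$ is at most the score of $e$, which is at most $2$. The residual equals $\eta\Sigma_F^{-1}\phi_e$, and its squared norm is at most $\eta$ times that score.
\end{proof}

\subsubsection{Pseudocode}

The first two procedures use a sketch, a number $g>0$ and a confidence parameter $\ell\ge1$.

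\medskip\noindent\textbf{Procedure 1 (Estimate).} The inputs are a set $\Omega\subseteq[L]\times[K]$, an accuracy $\eps\le1$, a cap for each context, a balance $\nu>0$ and an estimate $\hat{\mb B}$ of $\mb B$. Let $I$ and $J$ be the sets of contexts and arms that occur in $\Omega$. Put
\[
N_1=100(1+g\nu)\ell/\eps,\qquad N_2=100(1+g/\nu)\ell/\eps,\qquad \eta=\eps^2/(10^4g^2n).
\]
\begin{enumerate}
\item Run row probes of size $N_1$ on $I$ and column probes of size $N_2$ on $J$. Collect the outputs in $\tilde{\mb C}$ and $\tilde{\mb R}$.
\item Let $\phi_{sk}\in(\RR^m)^{I}\times(\RR^m)^J$ have $\tilde{\mb r}_k$ in block $s$, $\tilde{\mb c}_s$ in block $k$, and zeros elsewhere. Obtain $F$ from Lemma~\ref{lem:design}, with one group per context. Let $d_s$ and $d'_k$ count the members of $F$ in row $s$ and column $k$. A context is \emph{served} if $d_s$ is below its cap.
\item Run new column probes of sizes $N_{2,k}=N_2+100g^2(d'_k+1)h/\eps$. Then run new row probes of sizes $N_{1,s}=N_1+100g^2(d_s+1)h/\eps$. Collect the outputs in $\hat{\mb R}$ and $\hat{\mb C}$.
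\item Request $\lceil100\ell/\eps^2\rceil$ \emph{design pulls} of each $f\in F$, with sample mean $\bar Y_f$.
\item For each $e\in\Omega$ in a served context, take $\lambda$ from Lemma~\ref{lem:design}. Let $\Lambda=\mb E_e-\sum_f\lambda_f\mb E_f$, where $\mb E_e\in\RR^{I\times J}$ is the indicator of entry $e$. Return
\[
\hat U_e=\sum_{f\in F}\lambda_f\bar Y_f+\big\langle\Lambda,(\hat{\mb C}-\tilde{\mb C})\hat{\mb B}^{-1}(\hat{\mb R}-\tilde{\mb R})\big\rangle .
\]
\end{enumerate}

\noindent\textbf{Procedure 2 (Pass).} The inputs are a depth $j_{\max}$ and rules for the caps, the balance and the default arm.
\begin{enumerate}
\item Obtain $\hat{\mb B}$ from a core probe of size $N_0=4g^2(m^2+\ell)(1+nh^3/\ell)$. If $\sigma_m(\hat{\mb B})<2/g$, \emph{reject} and stop.
\item Initially all arms in $[K]$ are active in all contexts. A context is \emph{live} if it has at least two active arms and has not been frozen. For the levels $j=1,\dots,j_{\max}$, as long as some context is live:
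\begin{enumerate}
\item call Procedure 1 on the active entries of the live contexts, with $\eps_j=2^{-j}$;
\item \emph{freeze} the live contexts that were not served;
\item in each served context, keep the active arms whose estimate is within $2\eps_j$ of the largest one.
\end{enumerate}
\item Return a policy that selects an active arm in every context. The pass is \emph{conclusive} if each context has just one active arm.
\end{enumerate}

\noindent\textbf{Cross-Bandit, warm-up.} Let $\pi_0$ be any policy. Put $g_0=192\tau^2$, $\zeta=1/(64\tau^2)$ and $\zeta'=1/(30g_0^2\tau)$. Run the epochs $i=1,2,\dots$ until a pass is conclusive. Epoch $i$ uses $\ell_i=12(i+\log(n\tau))$ and plays $\pi_{i-1}$ in all idle rounds.
\begin{enumerate}
\item[(a)] Stay idle for $\lceil8\tau L\ell_i\rceil$ rounds. Let $\hat\beta$ be the empirical law of the contexts in these rounds.
\item[(b)] Draw $w=\lceil8\tau^2\ell_i\rceil$ arms independently from $\bar q$. Let $q$ be their empirical law.
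\item[(c)] Request $\lceil\ell_i/\zeta^2\rceil$ pulls of each $(s,k)$ with $q_k>0$. Let $\hat{\mb F}$ have rows $\hat{\mb f}_s^\top=(\sqrt{q_k}\,\bar Y_{sk})_k$. Let $\mb V$ hold the top $m$ right singular vectors of $\mb D_{\hat\beta}^{1/2}\hat{\mb F}$, and put $\mb u_s=\mb V^\top\hat{\mb f}_s$. This defines a diffuse sketch.
\item[(d)] Probe every row, every column and the core with size $4(m^2+\ell_i)/\zeta'^2$. Substitute the outputs into \eqref{eq:cross} to get $\check{\mb U}$. If the estimated core is singular, put $\check{\mb U}=0$.
\item[(e)] Run a pass with $g=g_0$, $\ell=\ell_i$, $j_{\max}=i$, $\nu=1$, and caps $\lceil4^{i-j}n\hat\beta_s\rceil$ at level $j$. Let $\pi_i$ be its output, or $\pi_{i-1}$ if it rejects.
\end{enumerate}

\noindent\textbf{Cross-Bandit, verification.} Take $\pi$ and $\check{\mb U}$ from the last epoch.
\begin{enumerate}
\item Find $p,q$ with supports of size at most $2m^2$ such that $\check\sigma=\sigma_m(\mb D_p^{1/2}\check{\mb U}\mb D_q^{1/2})$ is at least half of its maximum over all $p,q$. The top $m$ left and right singular vectors of this weighted matrix define an anchored sketch. Put $g=4/\check\sigma$.
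\item If $g\le\sqrt{LK}$, run a pass with $\ell=2\log(nT)$, $j_{\max}=\lceil\log_2T\rceil$, $\nu=\sqrt{|J|/|I|}$ and infinite caps. The default arm is $\pi(s)$ while that arm is active, and any active arm otherwise. Then play the returned policy.
\item If $g>\sqrt{LK}$, or if the pass rejects, start UCB1 separately in each context.
\end{enumerate}

The search for $p,q$ is a semidefinite program. Write $\check{\mb U}=\mb X\mb Z$ with inner dimension $m$. By Schur complements, $\check\sigma\ge t>0$ holds exactly when
\[
\begin{pmatrix}\mb X^\top\mb D_p\mb X&t\mb I\\ t\mb I&\mb Z\mb D_q\mb Z^\top\end{pmatrix}\succeq0 .
\]
Carath\'eodory's construction reduces each support to $m(m+1)/2+1$ points without changing the diagonal blocks. All other computations are linear algebra and Lemma~\ref{lem:design}, so the running time is polynomial.

\subsection{Theoretical Insights}

\textbf{The term $\kappa\sqrt{LK}$:} Errors $\eps_1$ in a row feature and $\eps_2$ in a column feature combine to move one entry by about $\kappa\eps_1\eps_2$. Excluding such errors everywhere costs $L/\eps_1^2+K/\eps_2^2$ per unit of $\log T$. Subject to $\kappa\eps_1\eps_2=\Delta$, the minimum is of order $\kappa\sqrt{LK}/\Delta$.

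\smallskip\noindent\textbf{Correcting the linearization:} Treating the second-order term as arbitrary misspecification can amplify it by $\sqrt{|F|}$. Fresh probes turn most of it into centered noise. Rows and columns that occur often in $F$ need larger probes, but the extra sizes do not depend on $\ell$.

\smallskip\noindent\textbf{Waiting for contexts:} The best weights may sit on a few contexts, and waiting for these is costly unless the default policy is already optimal. The warm-up therefore uses a diffuse sketch and limits the load on each context.

\subsection{From WStRIP to Conditioning and Leverage}

We use the $\pi/2$ theorem \cite{nesterov} in its dual form. For every positive semidefinite $\mb S\in\RR^{m\times m}$, there is a diagonal $\mb D\succeq\mb S$ with $\mathrm{tr}\,\mb D\le\frac\pi2\max_{\mb x\in\{\pm1\}^m}\mb x^\top\mb S\mb x$.

\begin{lemma}\label{lem:kappa}
Let the instance be separable. Suppose that weights $\gamma_k\ge0$ satisfy $\|\mb a\|_1\le\sum_{k=1}^K\gamma_k|\mb a^\top\mb W_{:,k}|$ for all $\mb a\perp\mb 1$. Then $\kappa\le6\gamma$, where $\gamma=\sum_k\gamma_k$.
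\end{lemma}

\begin{proof}
The choice $\mb a=\mb e_1-\mb e_2$ shows that $\gamma\ge1$. Let $q_0=1/2$ and $q_k=\gamma_k/(2\gamma)$. Put $\bar{\mb W}=[\mb 1,\mb W]$ and $\mb G=\bar{\mb W}\mb D_q\bar{\mb W}^\top$. For any $\mb a$, let $t=\mb a^\top\mb 1$ and apply the hypothesis to $\mb a-t\mb e_1$. This gives
\begin{equation}\label{eq:G}
\|\mb a\|_1\le(1+\gamma)|t|+\sum_{k\ge1}\gamma_k|\mb a^\top\mb W_{:,k}|\le4\gamma\sum_{k\ge0}q_k|\mb a^\top\bar{\mb W}_{:,k}|\le4\gamma\sqrt{\mb a^\top\mb G\mb a}.
\end{equation}
Hence $\mb x^\top\mb G^{-1}\mb x=\sup_{\mb a\ne0}(\mb a^\top\mb x)^2/\mb a^\top\mb G\mb a\le16\gamma^2$ for every sign vector $\mb x$. So there is a diagonal $\mb D\succeq\mb G^{-1}$ with $\mathrm{tr}\,\mb D\le8\pi\gamma^2$. Let $p$ give mass $D_{ii}/\mathrm{tr}\,\mb D$ to a pure context of class $i$. Since $\mb D^{1/2}\mb G\mb D^{1/2}\succeq\mb I$, we get $\sigma(p,q)^2\ge1/\mathrm{tr}\,\mb D\ge1/(36\gamma^2)$.
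\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rip}]
Averaging the $\ell_1$-WStRIP over $J$ gives $\frac{m'}K\sum_k|\mb a^\top\mb W_{:,k}|\ge\frac{\rho_1}2\|\mb a\|_1$ for $\mb a\perp\mb 1$. Lemma~\ref{lem:kappa} with equal weights and $\gamma=2m'/\rho_1$ proves (i).

Averaging the $\ell_2$-WStRIP over $I$ gives $\mb A^\top\mb A\succeq\frac{L\rho_2^2}{2m'}\mb I$. Every $\mb v$ in the column space of $\Ub$ has the form $\mb A\mb z$, and $|v_s|\le\|\mb z\|$. This proves (ii).

Inequality \eqref{eq:G} does not use separability. With equal weights it gives $\sigma_m(\bar{\mb W}\mb D_{\bar q}^{1/2})\ge\rho_1/(8m')$. Multiplying by $\sigma_m(\mb D_\beta^{1/2}\mb A)\ge\rho_2\sqrt{L\beta_{\min}/(2m')}$ proves (iii).
\end{proof}

\subsection{Sub-gaussianity of the Probes}

A random vector $\mb x$ is \emph{$v$-sub-gaussian} if $\EE e^{\langle\theta,\mb x\rangle}\le e^{v\|\theta\|^2/2}$ for all $\theta$. A $v$-sub-gaussian scalar exceeds $\sqrt{2v\ell}$ in absolute value with probability at most $2e^{-\ell}$.

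\begin{lemma}\label{lem:probe}
Given the past, the error of a probe of size $N$ is $1/N$-sub-gaussian. Moreover:
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\ell}$, its squared Euclidean or Frobenius norm is at most $4(m^2+\ell)/N$.
\item[(ii)] Let $\mb x_1,\mb x_2,\dots$ be the errors of at most $n$ independent row or column probes, each of size at least $N$. With probability at least $1-2e^{-\ell}$, every index set $S$ satisfies $\sum_{i\in S}\|\mb x_i\|^2\le4(|S|h+\ell)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's lemma, the error of a row probe in direction $\theta$ has parameter at most $\sum_kq_k\langle\theta,\mb v_k\rangle^2/(4Nq_k)\le\|\theta\|^2/N$. The same holds for an anchored column probe. A diffuse column probe in direction $\theta$ averages i.i.d.\ variables in $[-\|\theta\|,\|\theta\|]$ with mean $\langle\theta,\mb r_k\rangle$, which gives the same bound. A core probe in direction $\Theta$ has parameter at most $\sum_k\|\Theta\mb v_k\|^2/N=\|\Theta\|_F^2/N$.

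Let $\mb x\in\RR^d$ be $1/N$-sub-gaussian and let $\mb g$ be an independent standard Gaussian vector. Then
\[
\EE e^{N\|\mb x\|^2/4}=\EE e^{\sqrt{N/2}\,\langle\mb g,\mb x\rangle}\le\EE e^{\|\mb g\|^2/4}=2^{d/2}.
\]
Markov's inequality gives (i). It also shows that a fixed $S$ violates (ii) with probability at most $2^{m|S|/2}e^{-|S|h-\ell}\le n^{-|S|}e^{-\ell}$. The sum over nonempty $S$ is at most $((1+1/n)^n-1)e^{-\ell}\le2e^{-\ell}$.
\end{proof}

\subsection{Noisy Recovery of the Active Entries}

\begin{lemma}\label{lem:estimate}
Suppose that
\begin{equation}\label{eq:core}
\|\mb B^{-1}\|\le g,\qquad\|\hat{\mb B}^{-1}\|\le g,\qquad g\|\hat{\mb B}-\mb B\|\le(1+nh^3/\ell)^{-1/2}.
\end{equation}
With probability at least $1-3n^2e^{-\ell}$, every estimate returned by Procedure 1 has error at most $\eps$. The procedure always makes $O(m(|I|+|J|)\ell/\eps^2)$ design pulls, and its probes use
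\begin{equation}\label{eq:cost}
O\Big(\big(|I|+|J|+g\nu|I|+g|J|/\nu\big)\frac\ell\eps+\frac{g^2h^2n}\eps+nw\Big)
\end{equation}
pulls.
\end{lemma}

\begin{proof}
The counts follow from $\sum_sd_s=\sum_kd'_k=|F|\le4m(|I|+|J|)$.

Restrict $\mb C$ and $\mb R$ to $I$ and $J$. Put $\mb M=\mb B^{-1}$, $\hat{\mb M}=\hat{\mb B}^{-1}$ and
\[
\mb X=\mb C-\tilde{\mb C},\quad\mb X'=\hat{\mb C}-\mb C,\quad\mb Z=\mb R-\tilde{\mb R},\quad\mb Z'=\hat{\mb R}-\mb R .
\]
Write $\mb x_s,\mb x'_s$ for the rows of the first two matrices and $\mb z_k,\mb z'_k$ for the columns of the last two. Outside an event of probability $6e^{-\ell}$, Lemma~\ref{lem:probe}(ii) holds for $(\mb x_s)$ with $N_1$, and for $(\mb z_k)$ and $(\mb z'_k)$ with $N_2$.

Fix an estimated entry $e$. We have $\|\Lambda\|_F\le1+\sqrt2\le3$. The support of $\Lambda$ has at most $d_s+1$ entries in row $s$, at most $d'_k+1$ in column $k$, and at most $5mn$ in total. The residual in Lemma~\ref{lem:design} is $\sum_{s,k}\Lambda_{sk}\phi_{sk}$, so
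\begin{equation}\label{eq:annihilate}
\|\Lambda\tilde{\mb R}^\top\|_F^2+\|\tilde{\mb C}^\top\Lambda\|_F^2\le2\eta .
\end{equation}
By \eqref{eq:cross}, $U_e=\sum_f\lambda_fU_f+\langle\Lambda,\mb C\mb M\mb R\rangle$. Also $\mb C\mb M\mb R=\tilde{\mb C}\mb M\mb R+\mb X\mb M\tilde{\mb R}+\mb X\mb M\mb Z$. Therefore $\hat U_e-U_e=\xi_0-\xi_1+\xi_2+\xi_3+\xi_4$, where
\begin{gather*}
\xi_0=\sum_f\lambda_f(\bar Y_f-U_f),\qquad \xi_1=\langle\Lambda,\tilde{\mb C}\mb M\mb R+\mb X\mb M\tilde{\mb R}\rangle,\qquad\xi_2=\langle\Lambda,\mb X(\hat{\mb M}-\mb M)\mb Z\rangle,\\
\xi_3=\langle\Lambda,\mb X\hat{\mb M}\mb Z'\rangle,\qquad\xi_4=\langle\Lambda,\mb X'\hat{\mb M}(\mb Z+\mb Z')\rangle .
\end{gather*}

\emph{The term $\xi_0$.} Given Steps 1--3, it is $\eps^2/(200\ell)$-sub-gaussian. So $|\xi_0|\le0.1\eps$ except with probability $2e^{-\ell}$.

\emph{The term $\xi_1$.} We have $\|\mb R\|_F\le\sqrt n$ and $\|\mb X\|_F\le2\sqrt n$. By \eqref{eq:annihilate}, $|\xi_1|\le3g\sqrt{2\eta n}\le0.05\eps$.

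\emph{The term $\xi_2$.} Let $t_s$ be the support size of row $s$ of $\Lambda$. Apply the subset bound to $(\mb z_k)$ on each row. Then apply it to $(\mb x_s)$ on singletons and on all of $I$. This gives
\begin{align*}
\sum_{\Lambda_{sk}\ne0}\|\mb x_s\|^2\|\mb z_k\|^2&\le\frac4{N_2}\sum_s\|\mb x_s\|^2(t_sh+\ell)\\
&\le\frac{16\,[\,5mnh(h+\ell)+(nh+\ell)\ell\,]}{N_1N_2}\le\frac{176\,\ell^2}{N_1N_2}\Big(1+\frac{nh^3}\ell\Big),
\end{align*}
where we used $m\le h$ and $h+\ell\le2h\ell$. Moreover $N_1N_2\ge10^4g^2\ell^2/\eps^2$ and $\|\hat{\mb M}-\mb M\|\le g^2\|\hat{\mb B}-\mb B\|$. By Cauchy--Schwarz and \eqref{eq:core}, $|\xi_2|\le3\sqrt{176}\,\eps/100\le0.4\eps$.

\emph{The term $\xi_3$.} Condition on Step 1, which determines $\Lambda$ and $\mb X$, and suppose the subset bound holds for $(\mb x_s)$. We have $\xi_3=\sum_k\langle\hat{\mb M}^\top\sum_s\Lambda_{sk}\mb x_s,\mb z'_k\rangle$, and the $\mb z'_k$ are independent. So $\xi_3$ is sub-gaussian with parameter at most
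\[
\sum_k\frac{g^2}{N_{2,k}}\,\|\Lambda_{:,k}\|^2\,\frac{4((d'_k+1)h+\ell)}{N_1}\le\frac{36\,\eps^2}{10^4\,\ell}.
\]
The last step uses $N_1N_{2,k}\ge10^4g^2\ell\,((d'_k+1)h+\ell)/\eps^2$. Hence $|\xi_3|\le0.09\eps$ except with probability $2e^{-\ell}$.

\emph{The term $\xi_4$.} Condition on everything before the second row probes, and suppose the subset bounds hold for $(\mb z_k)$ and $(\mb z'_k)$. Then $(\mb z_k+\mb z'_k)$ satisfies the subset bound with $16$ in place of $4$. The previous argument, with rows and columns exchanged, gives parameter $144\eps^2/(10^4\ell)$. Hence $|\xi_4|\le0.17\eps$ except with probability $2e^{-\ell}$.

The five bounds sum to less than $\eps$. The total failure probability is at most $(6+6LK)e^{-\ell}\le3n^2e^{-\ell}$.
\end{proof}

\subsection{Online Analysis}

Let $\Delta'_k=\min_s\max\{\Delta_{sk},\Delta_s\}$, and put
\[
H_1=\sum_{s\in[L]}\frac1{\Delta_s},\qquad H_2=\sum_{k\in[K]}\frac1{\Delta'_k}.
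\]
Since $L\le H_1\le L/\Delta$ and $K\le H_2\le K/\Delta$, the next theorem implies Theorem~\ref{thm:kappa}.

\begin{theorem}\label{thm:full}
Under the hypotheses of Theorem~\ref{thm:kappa},
\[
R(T)\le O\Big(\big[m(H_1+H_2)+\min\{\kappa,\sqrt{LK}\}\sqrt{H_1H_2}\,\big]\log T\Big)+\frac n\Delta\,\poly\big(\tau,\log(n/\Delta)\big).
\]
\end{theorem}

We first need several lemmas. Regret increments are non-negative, so in the analysis we let the warm-up and the final pass run to completion, even past time $T$.

\begin{lemma}\label{lem:batch}
Consider a batch with $n_s$ requests in context $s$. Its expected length is at most $\sum_sn_s/\beta_{\min}$. It is also $O(\max_s(n_s+\log2L)/\beta_s)$.
\end{lemma}

\begin{proof}
Each round serves a request with probability at least $\beta_{\min}$, which gives the first bound. Next consider a window of $\lceil8\max_s(n_s+\log2L)/\beta_s\rceil$ rounds. By Chernoff's bound, context $s$ appears fewer than $n_s$ times with probability at most $1/(2L)$. So each window completes the batch with probability at least $1/2$.
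\end{proof}

Call a pass \emph{clean} if its core probe satisfies the last inequality in \eqref{eq:core} and all estimates at each level $j$ have error at most $\eps_j$.

\begin{lemma}\label{lem:pass}
For any sketch, a pass is clean with probability at least $1-(1+3j_{\max}n^2)e^{-\ell}$. In a clean pass:
\begin{enumerate}
\item[(i)] If $\sigma_m(\mb B)\ge3/g$, the pass does not reject.
\item[(ii)] Best arms stay active. When level $j$ starts, every active arm of an unfrozen context has gap at most $8\eps_j$. When it ends, every such arm has gap at most $4\eps_j$.
\item[(iii)] At level $j$, $\Delta_s\le8\eps_j$ for $s\in I$ and $\Delta'_k\le8\eps_j$ for $k\in J$. In particular, only levels with $2^j\le8/\Delta$ are run.
\end{enumerate}
The claims about the start of level $j$ need only the accuracy of the earlier levels.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:probe}(i), the last inequality in \eqref{eq:core} fails with probability at most $e^{-\ell}$. When it holds, $\|\hat{\mb B}-\mb B\|\le1/g$. This gives (i), and it shows that a pass that does not reject satisfies all of \eqref{eq:core}. Lemma~\ref{lem:estimate} then gives the probability bound.

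If estimates have error at most $\eps_j$, the elimination rule keeps the best arm and removes each arm with gap above $4\eps_j$. This proves (ii) by induction. Claim (iii) follows because a live context has a suboptimal active arm.
\end{proof}

For a policy $\pi$, let $\mathrm{gap}(\pi)=\sum_s\beta_s\Delta_{s,\pi(s)}$. Put $i^*=\lceil\log_2(8/\Delta)+\log_4(9m\tau L)\rceil$.

\begin{lemma}\label{lem:epoch}
Given the past, epoch $i$ is \emph{good} with probability at least $1-\delta_i$, where $\delta_i=8^{-i}(n\tau)^{-10}$. Good means that all of the following hold.
\begin{enumerate}
\item[(i)] $\beta_s/2\le\hat\beta_s\le2\beta_s$ for all $s$, and the pass is clean and does not reject.
\item[(ii)] Every entry of $\check{\mb U}-\Ub$ is at most $1/(10\tau)$ in absolute value.
\item[(iii)] $\mathrm{gap}(\pi_i)=O(m4^{-i}/\Delta)$, and the pass is conclusive if $i\ge i^*$.
\end{enumerate}
\end{lemma}

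\begin{proof}
By Chernoff's bound, the claim on $\hat\beta$ fails with probability at most $2Le^{-\ell_i}$.

For step (b) we use the matrix Chernoff inequality \cite{tropp}. Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most one, whose expectation has least eigenvalue $a$. The least eigenvalue of the sum is below $a/2$ with probability at most $me^{-a/8}$. Apply this to the outer products of the sampled columns of $\mb D_\beta^{1/2}\Ub$, on the column space of that matrix. Here $a\ge w/\tau^2\ge8\ell_i$. So $\sigma(\beta,q)^2\ge1/(2\tau^2)$ except with probability $me^{-\ell_i}$, and then $\sigma(\hat\beta,q)\ge1/(2\tau)$.

In step (c), all sample means have error at most $\zeta$ except with probability $2LKe^{-\ell_i}$. Then $\|\mb u_s-\mb c_s\|\le\zeta$ and $\sigma_m(\mb D_{\hat\beta}^{1/2}\hat{\mb F})\ge1/(2\tau)-\zeta\ge1/(4\tau)$. It follows that
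\[
\sum_s\beta_s\mb u_s\mb u_s^\top\succeq\frac12\sum_s\hat\beta_s\mb u_s\mb u_s^\top\succeq\frac{\mb I}{32\tau^2}.
\]
Since $\mb B=\sum_s\beta_s\mb u_s\mb c_s^\top$, we get $\sigma_m(\mb B)\ge1/(32\tau^2)-\zeta=3/g_0$.

In step (d), all probes have error at most $\zeta'$ except with probability $(n+2)e^{-\ell_i}$. The true and estimated cores then have inverses of norm at most $g_0$. Each entry of $\check{\mb U}-\Ub$ is thus at most $2g_0\zeta'+g_0^2\zeta'\le1/(10\tau)$ in absolute value. With Lemma~\ref{lem:pass}, claims (i) and (ii) fail with probability at most $10in^2e^{-\ell_i}\le\delta_i$.

It remains to derive (iii) from (i). A context frozen at level $j$ has $d_s\ge4^{i-j}n\beta_s/2$. Since $\sum_sd_s\le4mn$, these contexts have total probability at most $8m4^{j-i}$. Their active arms have gap at most $8\eps_j$. So frozen contexts contribute at most
\[
\sum_{2^j\le8/\Delta}64m\,2^j4^{-i}=O(m4^{-i}/\Delta)
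\]
to $\mathrm{gap}(\pi_i)$. In any other context, the gap of $\pi_i$ is zero or lies in $[\Delta,4\eps_i]$. It is therefore at most $16\cdot4^{-i}/\Delta$.

If $i\ge i^*$, then $8m4^{j-i}<1/(\tau L)\le\beta_{\min}$ at every level that is run, so no context is frozen. Also $4\eps_i<\Delta$, so the pass is conclusive.
\end{proof}

\begin{lemma}\label{lem:warm}
The expected regret of the warm-up is at most $(n/\Delta)\,\poly(\tau,\log(n/\Delta))$.
\end{lemma}

\begin{proof}
Let $\Pi_i$ denote a quantity bounded by $\poly(\tau,i,\log n)$, which may change between occurrences. Recall that $m\le\tau^2$.

\emph{Requested pulls.} Epoch $i$ always requests at most $\Pi_in4^i$ pulls. Steps (c) and (d) and the core probe account for at most $\Pi_in$ of them. In a good epoch, Lemmas~\ref{lem:estimate} and~\ref{lem:pass} show that the requests at level $j$ cost at most $\Pi_in2^j$, with $2^j\le8/\Delta$. Given that the epoch starts, the expected cost of its requests is thus at most $\Pi_in/\Delta+\delta_i\Pi_in4^i\le\Pi_in/\Delta$.

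\emph{Idle rounds.} The epoch has $O(i)$ batches. Because of the caps, each batch has $n_s\le\Pi_i4^i(1+n\hat\beta_s)$. Diffuse column probes cause no idle rounds. By Lemma~\ref{lem:batch}, the expected length of the epoch is at most
\[
\Pi_in4^i\Big(1+\EE\max_s\frac{\hat\beta_s}{\beta_s}\Big)\le\Pi_in4^i(3+\delta_i\tau L)\le\Pi_in4^i .
\]
Whether round $t$ belongs to the epoch is determined before $S_t$ is drawn. Given the history at the start of the epoch, the expected idle regret is therefore at most $\Pi_in4^i\,\mathrm{gap}(\pi_{i-1})$.

\emph{Summation.} Let $P_i$ be the probability that epoch $i$ starts, and put $P_0=1$. By Lemma~\ref{lem:epoch} for $i\ge2$, and trivially for $i=1$,
\[
\EE\big[\mathbf 1\{\text{epoch $i$ starts}\}\,\mathrm{gap}(\pi_{i-1})\big]=O(P_{i-1}m4^{-i}/\Delta).
\]
So epoch $i$ contributes at most $P_{i-1}\Pi_in/\Delta$. Finally $P_i\le8^{-(i-1)}$ for $i>i^*$, and the sum over $i$ is at most $(n/\Delta)\,\poly(\tau,i^*,\log n)$.
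\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By Lemma~\ref{lem:warm}, it is enough to treat the verification stage. Its pass fails to be clean with probability at most $4/T$. A clean pass that does not reject returns a policy whose gaps are at most $4/T$. These two sources contribute at most $8$ to the regret.

In context $s$, UCB1 has regret at most $\sum_{k\ne k^*(s)}(8\log T/\Delta_{sk}+5\Delta_{sk})$ \cite[Theorem 1]{ucb}. The sum of $1/\Delta_{sk}$ over suboptimal entries is at most $\min\{KH_1,LH_2\}$. So the fallback costs
\begin{equation}\label{eq:ucb}
O\big(\sqrt{LK}\sqrt{H_1H_2}\,\log T\big).
\end{equation}

Now suppose $g\le\sqrt{LK}$. Charge $\min\{1,8\eps_j\}$ for a design pull at level $j$, and $1$ for any other requested pull. In a clean pass the charges bound the regret of the requests. Let $I_j,J_j$ be the sets $I,J$ at level $j$. Lemma~\ref{lem:pass}(iii) and Cauchy--Schwarz give
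\[
\sum_j2^j|I_j|\le16H_1,\qquad\sum_j2^j|J_j|\le16H_2,\qquad\sum_j2^j\sqrt{|I_j||J_j|}\le16\sqrt{H_1H_2}.
\]
The core probe uses $O(g^2\ell+g^2nh^5+m^4)$ pulls, and $g^2\le g\sqrt{H_1H_2}$. We apply \eqref{eq:cost} with $\nu=\sqrt{|J_j|/|I_j|}$ and $w=2m^2$. The total charge is at most
\[
\mathcal B(g)=O\Big(\big[m(H_1+H_2)+g\sqrt{H_1H_2}\,\big]\log(nT)+\frac{(1+g^2)h^5n}\Delta\Big).
\]
In any pass, this bound covers the core probe and all levels whose predecessors were accurate.

Let $\mathcal G$ be the event that every epoch that is run is good. Then $\PP(\mathcal G^c)\le(n\tau)^{-10}$.

\emph{On $\mathcal G$.} The policy $\pi$ is optimal, so idle rounds of a clean pass cost nothing. For all $p,q$,
\[
\|\mb D_p^{1/2}(\check{\mb U}-\Ub)\mb D_q^{1/2}\|\le\frac1{10\tau}\le\frac{0.1}\kappa .
\]
Hence $\check\sigma\ge0.45/\kappa$ and $g\le9\kappa$. The anchored sketch has $\sigma_m(\mb B)\ge\check\sigma-0.1/\kappa\ge\frac34\check\sigma=3/g$, so a clean pass does not reject.

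If $g\le\sqrt{LK}$, the cost is $\mathcal B(g)$ with $g\le\min\{9\kappa,\sqrt{LK}\}\le9\tau$. Otherwise $\sqrt{LK}<9\kappa$ and the cost is \eqref{eq:ucb}. Both are within the claimed bound.

\emph{On $\mathcal G^c$.} The default policy may be wrong. If the earlier levels were accurate, an idle round at level $j$ still costs at most $\min\{1,8\eps_j\}$. This is the smallest charge at that level. During the core probe an idle round costs at most $1$, which is the charge there. By Lemma~\ref{lem:batch}, the expected length of a batch is at most $\tau L$ times its size. The expected idle regret on clean passes is thus at most $\tau L\,\mathcal B(g)$.

A pass is run only if $g\le n$, and then $\mathcal B(g)=O(n^8\log T/\Delta)$. Including \eqref{eq:ucb}, the event $\mathcal G^c$ contributes
\[
(n\tau)^{-10}\cdot O(\tau n^9\log T/\Delta)=O(H_1\log T).\qedhere
\]
\end{proof}

\subsection{Arbitrary Arm Factors}

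\begin{proof}[Proof of Theorem~\ref{thm:mu}]
Run Steps 2 and 3 of Procedure 2 once, with $\ell=2\log(nT)$ and $j_{\max}=\lceil\log_2T\rceil$. Play an active arm in idle rounds, and play the returned policy afterwards. Replace Procedure 1 by the following estimator, which serves every live context.

Request $N=\lceil c_1\mu_0(n+\ell)/(L\eps^2)\rceil$ pulls of every entry of $\mb U$. Let $\tilde{\mb U}$ hold the sample means. The matrix $\tilde{\mb U}-\mb U$ has independent, centered, $1/N$-sub-gaussian entries. Its norm is therefore $O(\sqrt{(n+\ell)/N})$ with probability at least $1-2e^{-\ell}$ \cite[Theorem 4.4.5]{vershynin}. Fix the universal constant $c_1$ so that this bound is at most $(\eps/20)\sqrt{L/\mu_0}$.

Let $\mb V$, with rows $\mb v_k^\top$, hold the top $m$ right singular vectors of $\tilde{\mb U}$. Put $\mb Z=\mb U(\mb I-\mb V\mb V^\top)$. Since $\mb U$ has rank at most $m$, we have $\|\mb Z\|\le2\|\tilde{\mb U}-\mb U\|$. For each unit vector $\mb x$, the vector $\mb Z\mb x$ lies in the column space of $\Ub$. Hence $|(\mb Z\mb x)_s|\le\sqrt{\mu_0/L}\,\|\mb Z\|\le\eps/10$. With $\theta_s=\mb V^\top\mb U_{s,:}^\top$, this gives
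\[
U_{sk}=\langle\theta_s,\mb v_k\rangle+Z_{sk},\qquad\|\theta_s\|\le\sqrt K,\qquad\|\mb Z_{s,:}\|\le\eps/10 .
\]
In each live context, apply Lemma~\ref{lem:design} to the vectors $\mb v_k$ of the active arms, with no cap and $\eta=\eps^2/(50K)$. Request $\lceil4\ell/\eps^2\rceil$ pulls of each of the at most $4m$ selected arms, in one batch for all contexts. Estimate $U_{sk}$ by $\sum_f\lambda_f\bar Y_{sf}$.

The residual of the design contributes at most $\sqrt{2\eta K}=\eps/5$ to the error. The matrix $\mb Z$ contributes at most $3\eps/10$. The noise is $\eps^2/(8\ell)$-sub-gaussian, so it is at most $\eps/2$ except with probability $2e^{-\ell}$. All estimates at a level are thus accurate with probability at least $1-3n^2e^{-\ell}$. Parts (ii) and (iii) of Lemma~\ref{lem:pass} then apply. Failures and the final policy contribute $O(1)$, as before.

The requests at level $j$ cost $O(\mu_0K(n+\ell)4^j+mL\ell2^j)$. Each idle round costs at most $\min\{1,8\eps_j\}$. By Lemma~\ref{lem:batch}, the expected idle regret obeys the same bound multiplied by $1/(L\beta_{\min})$. Summing over $2^j\le8/\Delta$ completes the proof.
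\end{proof}

\subsection{Lower Bound for $\alpha$-consistent Policies}\label{sec:lower}

\begin{lemma}\label{lem:change}
Let $\mb U,\mb U^{(1)},\dots,\mb U^{(N)}$ have uniform contexts, entries in $[1/4,3/4]$ and gap at least $\Delta$. Suppose that each $\mb U^{(r)}$ changes the best arm of $\mb U$ in some context. Suppose also that the gaps of $\mb U$ satisfy
\[
\sum_{r=1}^N\big(U^{(r)}_{sk}-U_{sk}\big)^2\le\omega\,\Delta_{sk}\qquad\text{for all }s,k .
\]
Then a policy that is $\alpha$-consistent on these instances has $\liminf_TR(T)/\log T\ge(1-\alpha)N/(6\omega)$ on $\mb U$.
\end{lemma}

\begin{proof}
Fix $r$ and a context $s$ whose best arm changes. Let $E$ be the event that the best arm of $\mb U$ is played at most $T/(4L)$ times in context $s$. This context appears at least $T/(2L)$ times except with probability $e^{-T/(8L)}$. By Markov's inequality and consistency, $\PP(E)+\PP^{(r)}(E^c)=O(T^{\alpha-1})$, with a constant that may depend on the instances and the policy.

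The Bretagnolle--Huber inequality states that $\PP(E)+\PP^{(r)}(E^c)\ge\frac12e^{-\mathrm{KL}(\PP,\PP^{(r)})}$ \cite[Theorem 14.2]{book}. The divergence between Bernoulli laws with means $u,u'\in[1/4,3/4]$ is at most $6(u-u')^2$. Let $N_{sk}$ count the pulls of $(s,k)$. The chain rule gives
\[
6\sum_{s,k}\EE[N_{sk}]\big(U^{(r)}_{sk}-U_{sk}\big)^2\ge(1-\alpha-o(1))\log T .
\]
Sum over $r$ and use $R(T)=\sum_{s,k}\EE[N_{sk}]\Delta_{sk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give three constructions and take the one with the largest bound. They share a layout of contexts. Each class has at least $L/(8m)$ pure contexts. Each of the classes $1,2,3$ has at least $L/8$. At least $L/4$ further contexts are called \emph{free}. This is possible because $L\ge8m\ge24$.

If $\mb v=\mb A\mb z$, then $|v_s|\le\|\mb z\|_\infty$ and $\|\mb v\|^2\ge\|\mb z\|_\infty^2L/(8m)$. So every instance with this layout has $\mu\le8m$. To bound $\kappa$, we apply Lemma~\ref{lem:kappa} to the submatrix on arms $0,\dots,m$ and one pure context per class. No alternative changes this submatrix, so the bound also covers the alternatives.

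\medskip\noindent\emph{1. The term $mK/\Delta$.} This follows the idea of \cite{sen}. Make the free contexts pure of class $1$. For $k\le m$, let $W_{ik}=1/2+\Delta$ if $k=i$ and $W_{ik}=1/4$ otherwise. For $k>m$, let $W_{ik}=1/2$. The weights $\gamma_1=\dots=\gamma_m=4$ give $\kappa\le24m$.

For each $i$ and each $k>m$, an alternative raises $W_{ik}$ by $2\Delta$. Lemma~\ref{lem:change} applies with $N\ge mK/2$ and $\omega=4\Delta$.

\medskip\noindent\emph{2. The term $mL/\Delta$.} Say that arm $k$ has type $i$ if $k\equiv i\pmod m$. Let
\[
W_{ik}=\tfrac14+\tfrac14\,\mathbf 1\{k\text{ has type }i\}+\Delta\,\mathbf 1\{k\le m\}.
\]
Again $\kappa\le24m$. Each free context has the mixture $\frac{1-4\Delta}m\mb 1+4\Delta\mb e_1$. Its best arm is $1$, with gap $\Delta$.

Take a free context $s$ and $j\in\{2,\dots,m\}$. The alternative adds $8\Delta$ to coordinate $j$ of the mixture of $s$. It subtracts $8\Delta/(m-2)$ from each coordinate other than $1$ and $j$. The result is a probability vector because $\Delta\le1/28$. Arm $j$ becomes best, with gap $\Delta$.

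Entries of type $1$ never change. For any other entry of a free context, the squared changes sum to $4\Delta^2+4\Delta^2/(m-2)\le8\Delta^2$. Lemma~\ref{lem:change} applies with $N\ge(m-1)L/4$ and $\omega=8\Delta$.

\medskip\noindent\emph{3. The minimum.} Put $b=48/\kappa_0\le1/(4m)$. We may assume $b\le\sqrt{LK}/(L+K)$. Otherwise $\kappa_0\sqrt{LK}\le48(L+K)$, and the first two constructions suffice.

Arm $1$ has mean $1/2+\Delta$ in every class, and each arm $k>m$ has mean $1/2$ in every class. The arms $2,\dots,m$ have mean $1/4$, except that
\[
W_{22}=\tfrac34,\qquad W_{32}=\tfrac7{12},\qquad W_{33}=\tfrac14+b,\qquad W_{ii}=\tfrac34\quad(4\le i\le m).
\]
Thus $\mb W_{3,:}=\frac13\mb W_{1,:}+\frac23\mb W_{2,:}+b\,\mb e_3^\top$. Free contexts have the mixture $\frac23\mb e_1+\frac13\mb e_2$. Arm $1$ is best in free contexts and in class $1$. Arm $2$ is best in classes $2$ and $3$, and arm $i$ is best in class $i\ge4$. The gap is $\Delta$.

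For $\mb a\perp\mb 1$, put $t_k=\mb a^\top\mb W_{:,k}$. Then $t_2=a_2/2+a_3/3$, $t_3=ba_3$, and $t_i=a_i/2$ for $4\le i\le m$. Hence
\[
\|\mb a\|_1\le2\sum_{i\ge2}|a_i|\le4|t_2|+\frac4b|t_3|+4\sum_{i=4}^m|t_i| .
\]
Lemma~\ref{lem:kappa} gives $\kappa\le6(4m+4/b)\le48/b=\kappa_0$.

Next put
\[
x_1=\min\Big\{\Big(\frac{2\Delta}b\sqrt{\frac LK}\,\Big)^{1/2},\ \frac{\sqrt{\mu_0}}{12}\Big\}.
\]
Let $x=2$ if $1/2<x_1<2$, and $x=x_1$ otherwise. Let $y=2\Delta/x$. Since $\mu_0\ge576$, we have $x\le\sqrt{\mu_0}/12$. From $x_1\le x\le4x_1$ we get
\begin{equation}\label{eq:xy}
Ly^2\le\max\Big\{2b\Delta\sqrt{LK},\ \frac{576L\Delta^2}{\mu_0}\Big\},\qquad K(bx)^2\le32\,b\Delta\sqrt{LK}.
\end{equation}
Because $b\sqrt{LK}\le\min\{L,K\}$ and $\Delta\le1/512$, this implies $y\le1/16$ and $bx\le1/4$.

Take a free context $s$ and an arm $k>m$. The alternative $\mb U'=\mb A'\mb W'$ raises $W_{3k}$ by $y$ and replaces row $s$ of $\mb A$ by
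\[
\Big(\frac{2-x}3,\ \frac{1-2x}3,\ x,\ 0,\dots,0\Big).
\]
Exactly three kinds of entries change.
\begin{itemize}
\item Arm $k$ gains $y$ in the pure contexts of class $3$. Its original gap there is $1/12$.
\item The entry $(s,3)$ gains $bx$. Its original gap exceeds $1/4$.
\item The entry $(s,k)$ gains $xy=2\Delta$. Its original gap is $\Delta$.
\end{itemize}
So $k$ becomes the best arm of $s$. All entries stay in $[1/4,3/4]$, and the gap is still at least $\Delta$.

We check that the alternative is separable. If $x\le1/2$, the new row of $\mb A'$ is a probability vector. If $x\ge2$, then
\[
\mb W'_{3,:}=\frac1x\,\mb U'_{s,:}+\frac{x-2}{3x}\,\mb W_{1,:}+\frac{2x-1}{3x}\,\mb W_{2,:}
\]
is a convex combination. Taking $\mb U'_{s,:}$ as the third latent row gives a separable factorization.

For the leverage, let $\mb v=\mb A'\mb z$. Then $|v_s|\le(1+2x)\max_{i\le3}|z_i|$ and $\|\mb v\|^2\ge(L/8)\max_{i\le3}z_i^2$. The other coordinates obey the earlier bound. Hence $\mu\le\max\{8m,8(1+2x)^2\}\le\mu_0$, and the alternative belongs to the class.

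There are $N\ge LK/8$ alternatives. An entry of the three kinds above is changed by at most $L$, $K$ and $1$ of them, respectively. By \eqref{eq:xy}, Lemma~\ref{lem:change} applies with
\[
\omega=O\Big(\max\Big\{\frac{\Delta\sqrt{LK}}{\kappa_0},\ \frac{L\Delta^2}{\mu_0},\ \Delta\Big\}\Big).
\]
Thus $N/\omega$ is at least a universal constant times the minimum in $\Gamma$.
\end{proof}

\noindent\textbf{Remark:} The second construction and its alternatives satisfy the isometry hypotheses of \cite{sen}. Let $64m\log(mL/\delta)\le m'\le\min\{L,K\}$, and use Chernoff's bound for sampling without replacement. With probability at least $1-\delta$, a uniform set of $m'$ arms contains at least $m'/(4m)$ arms of each type. With probability at least $1-\delta/L$, a uniform set of $m'$ contexts contains at least $m'/(16m)$ pure contexts of each class. So we may take $\rho_1=m'/(16m)$ and $\rho_2=\sqrt{m'/(16m)}$, which are at least of the orders used in Corollary~\ref{cor:main}. When $L/\delta$ is polynomial in $K$, one can choose $m'=\Theta(m\log K)$. The leading term of the corollary is therefore optimal within the class for which it is stated.

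\end{document}
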